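\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\large \bf A Short Proof of the Li--Liang--Rosalsky Extension\\
of Feller's Strong Law of Large Numbers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $\{a_{n}\}$ and $\{b_{n}\}$ be positive nondecreasing sequences with
$a_{n} \to \infty$ and $b_{n}/a_{n}$ nondecreasing. Suppose that, in a given real separable Banach space,
the partial sums $S_{n}$ of independent copies of a symmetric random variable $X$ are almost surely
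$o(a_{n})$ as soon as $\sum_{n} \PP(\|X\| > a_{n}) < \infty$. Li, Liang, and Rosalsky proved that then, for
arbitrary $X$, the upper limit of $\|S_{n} - n\EE(XI\{\|X\| \leq b_{n}\})\|/b_{n}$ is almost surely zero if
$\sum_{n} \PP(\|X\| > b_{n})$ converges and almost surely infinite if it diverges. We give a short,
self-contained proof. To pass from $a_{n}$ to $b_{n}$, we write a scaled random sign as a difference of two
uniform random variables and sum by parts. The centering is identified with a scalar characteristic function.
The proof needs no decomposition into blocks and none of the inequalities of L\'{e}vy, Kahane, and
Hoffmann-J{\o}rgensen.

\vskip 0.3cm

\noindent {\bf Running Head}: A Short Proof of an Extension of Feller's Strong Law

\section{Introduction and the main result}

The starting point is the following strong law of large numbers (SLLN) for independent and identically
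distributed (i.i.d.) summands with heavy tails. It is quoted only as background.

\vskip 0.3cm

\noindent {\bf Theorem A}.~{\rm (Feller (1946))}.
{\it Let $S_{n}$ be the $n$th partial sum of independent copies of a real random variable $X$, and let
$\{b_{n}; n \geq 1\}$ be positive and increasing. Assume either that

\noindent {\bf (i)}~~$\EE X = 0$, $\EE|X|^{q} = \infty$ for some $q \in (1,2)$, $b_{n}/n$ is nonincreasing, and
$b_{n}/n^{1/p}$ is nondecreasing for some $p \in [1,2)$, or that

\noindent {\bf (ii)}~~$\EE|X| = \infty$ and $b_{n}/n$ is nondecreasing.

\noindent Then, almost surely (a.s.), $\limsup_{n} |S_{n}|/b_{n}$ equals $0$ if $\sum_{n} \PP(|X| > b_{n})$
converges and equals $\infty$ otherwise.}

\vskip 0.3cm

Li, Liang, and Rosalsky (2017 c) found a comparison principle behind this dichotomy, valid in Banach spaces.
An earlier version is Theorem 1.2 of Li and Liang (2015). The purpose of this note is to give a simpler proof of
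that principle.

Some notation is needed. Throughout, $(\BB, \|\cdot\|)$ is a real separable Banach space, and $\BB$-valued random
variables are Borel measurable. We call $X$ {\it symmetric} if $X$ and $-X$ have the same law. A
{\it Rademacher sequence} consists of independent signs, each equal to $\pm 1$ with probability $1/2$. Given
i.i.d.\ $\BB$-valued random variables $\{X, X_{n}; n \geq 1\}$ and positive numbers $b_{n}$, we write
\[
S_{n} = \sum_{j=1}^{n} X_{j}, \qquad \gamma_{n} = n \EE\left(X I\{\|X\| \leq b_{n}\}\right), \qquad n \geq 1.
\]
For vectors $x_{n}$, the symbols $o(b_{n})$ and $O(b_{n})$ refer to $\|x_{n}\|$. The hypothesis and the conclusions
below concern only distributions, so the probability space may be enlarged freely.

\begin{theorem}
{\rm (Theorem 1.1 of Li, Liang, and Rosalsky (2017 c))}~
Let $\{a_{n}; n \geq 1\}$ and $\{b_{n}; n \geq 1\}$ be positive nondecreasing sequences for which
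\begin{equation}\label{ab}
a_{n} \to \infty \quad \mbox{and} \quad b_{n}/a_{n} ~\mbox{is nondecreasing}.
\end{equation}
Assume that all i.i.d.\ sequences of symmetric $\BB$-valued random variables obey the implication
\begin{equation}\label{hyp}
\sum_{n=1}^{\infty} \PP(\|X\| > a_{n}) < \infty \quad \Longrightarrow \quad \frac{S_{n}}{a_{n}} \to 0 ~~\mbox{a.s.}
\end{equation}
Then all i.i.d.\ sequences of $\BB$-valued random variables, symmetric or not, obey the implications
\begin{align}
\sum_{n=1}^{\infty} \PP(\|X\| > b_{n}) < \infty \quad &\Longrightarrow \quad
\frac{S_{n} - \gamma_{n}}{b_{n}} \to 0 ~~\mbox{a.s.}, \label{conv}\\
\sum_{n=1}^{\infty} \PP(\|X\| > b_{n}) = \infty \quad &\Longrightarrow \quad
\limsup_{n \to \infty} \frac{\|S_{n} - \gamma_{n}\|}{b_{n}} = \infty ~~\mbox{a.s.} \label{div}
\end{align}
\end{theorem}

\begin{remark}
For $a_{n} = n^{1/p}$ with $1 \leq p < 2$, assumption \eqref{hyp} holds on the real line by the
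Kolmogorov--Marcinkiewicz--Zygmund SLLN, and in spaces of Rademacher type $p$ by a theorem of de Acosta (1981).
This is how Li, Liang, and Rosalsky connect Theorem 1.1 with Theorem A.
\end{remark}

\begin{remark}
The only earlier proof we know is the one in Li and Liang (2015) and Li, Liang, and Rosalsky (2017 c). For
symmetric summands, it interpolates the norming sequences, cuts the sums into blocks, compares the blocks by an
inequality of Li, Liang, and Rosalsky (2017 b) derived from Kahane's contraction principle, and reassembles them
by L\'{e}vy's inequality and the Toeplitz lemma. Here those steps are replaced by two applications of
\eqref{hyp} and one summation by parts. No tail probability of a $\BB$-valued partial sum is estimated.

The earlier proof then removes the symmetry by Corollary 1.3 of Li, Liang, and Rosalsky (2017 a). The proof of
that result in Section 3 of Li and Liang (2015) uses the inequalities of L\'{e}vy and Hoffmann-J{\o}rgensen. Here
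the error in the centering is a nonrandom vector, so that for each $n$ a single linear functional measures it,
and an elementary bound for the cosine suffices.
\end{remark}

Section 2 contains the proof. Several of its ideas come from earlier work. From Li, Liang, and Rosalsky (2017 c)
we keep the rescaling of each summand by a function of its norm, and the Borel--Cantelli arguments that reduce
\eqref{div} to the convergent case. The assertions of Lemma 2.3 are also theirs, although we identify the
centering differently. In that lemma, the use of Fubini's theorem is a standard symmetrization device (compare
Lemma 7.1 of Ledoux and Talagrand (1991)), and bounding a truncated variance by a characteristic function is
classical (see Lo\`{e}ve (1977)). Lemma 2.1 is the familiar fact that flipping a binary digit preserves the uniform
law; two-point laws of sums of two dependent uniform variables are studied by Mao, Wang, and Wang (2019). We use
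it in place of the contraction principle of Kahane (1968). For that principle in connection with the SLLN for
weighted sums, see Buldygin and Solntsev (1987).

\section{Proof of Theorem 1.1}

Fix $\{a_{n}\}$ and $\{b_{n}\}$ as in Theorem 1.1. By \eqref{ab}, $b_{n} \to \infty$. Let $d_{n}$ be the least number of
the form $2^{k}$, $k \in \mathbb{Z}$, with $d_{n} \geq b_{n}/a_{n}$. Then
\begin{equation}\label{d}
d_{n} \leq d_{n+1} \quad \mbox{and} \quad b_{n} \leq a_{n} d_{n} \leq 2 b_{n}, \qquad n \geq 1.
\end{equation}
We denote by $\{X', X_{n}'; n \geq 1\}$ an independent copy of $\{X, X_{n}; n \geq 1\}$, and by $S_{n}'$ its partial sums.

There are three lemmas. For $\theta \in \{1, 1/2, 1/4, \ldots\}$, cut $[-1,1)$ into $2/\theta$ half-open intervals of length
$\theta$, and let the function $r_{\theta}$ take the values $+1, -1, \ldots, +1, -1$ on them, from left to right.

\begin{lemma}
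If $U$ is uniform on $[-1,1)$, then so is $U + \theta r_{\theta}(U)$, and $r_{\theta}(U)$ takes each of the values
$\pm 1$ with probability $1/2$.
\end{lemma}

\noindent {\it Proof}~~The number of intervals is even. The map $u \mapsto u + \theta r_{\theta}(u)$ exchanges, by
translation, the first with the second, the third with the fourth, and so on. ~$\Box$

\vskip 0.3cm

The next lemma carries out the change of norming sequence.

\begin{lemma}
Under the assumptions of Theorem 1.1, let $\{V_{j}; j \geq 1\}$ be i.i.d.\ symmetric $\BB$-valued random variables
with $\sum_{n} \PP(\|V_{1}\| > b_{n}) < \infty$. Then $\sum_{j=1}^{n} V_{j} = o(b_{n})$ a.s.
\end{lemma}

\noindent {\it Proof}~~Put
\[
N_{j} = \min\{n \geq 1;~ \|V_{j}\| \leq b_{n}\}, \qquad Y_{j} = \frac{V_{j}}{d_{N_{j}}}, \qquad
\theta_{j} = \min\left\{1, \frac{d_{N_{j}}}{d_{j}}\right\} \in \{1, 1/2, 1/4, \ldots\}.
\]
The $Y_{j}$ are i.i.d., and $\|Y_{j}\| \leq a_{N_{j}}$ by \eqref{d}. Thus $\|V_{j}\| \leq b_{n}$ implies
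$\|Y_{j}\| \leq a_{n}$, and so
\begin{equation}\label{Y}
\sum_{n=1}^{\infty} \PP(\|Y_{1}\| > a_{n}) < \infty.
\end{equation}

Take i.i.d.\ uniform variables $U_{j}$ on $[-1,1)$, independent of $\{V_{j}\}$, and set
\[
R_{j} = r_{\theta_{j}}(U_{j}), \qquad U_{j}^{*} = U_{j} + \theta_{j} R_{j}.
\]
Conditionally on $\{V_{j}\}$ the $\theta_{j}$ are constants, so by Lemma 2.1 $\{U_{j}^{*}\}$ is an i.i.d.\ uniform
sequence and $\{R_{j}\}$ is a Rademacher sequence. Neither conditional law depends on $\{V_{j}\}$. Hence each of these
two sequences, taken by itself, is independent of $\{V_{j}\}$. It follows that each of $\{U_{j}Y_{j}\}$ and
$\{U_{j}^{*}Y_{j}\}$ is an i.i.d.\ symmetric sequence whose $j$th term has norm at most $\|Y_{j}\|$. By \eqref{Y},
assumption \eqref{hyp} applies to both, and therefore
\[
T_{n} := \sum_{j=1}^{n} \theta_{j} R_{j} Y_{j} = \sum_{j=1}^{n} U_{j}^{*} Y_{j} - \sum_{j=1}^{n} U_{j} Y_{j}
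= o(a_{n}) ~~\mbox{a.s.}
\]
Since $a_{n} \uparrow \infty$, also $\max_{k \leq n} \|T_{k}\| = o(a_{n})$ a.s. Summation by parts and \eqref{d} now give
\begin{equation}\label{abel}
\left\| \sum_{j=1}^{n} d_{j} \theta_{j} R_{j} Y_{j} \right\|
= \left\| d_{n} T_{n} - \sum_{k=1}^{n-1} (d_{k+1} - d_{k}) T_{k} \right\|
\leq 2 d_{n} \max_{k \leq n} \|T_{k}\| = o(b_{n}) ~~\mbox{a.s.}
\end{equation}
By the Borel--Cantelli lemma, a.s.\ for all large $j$ we have $\|V_{j}\| \leq b_{j}$, hence $N_{j} \leq j$ and
$d_{j} \theta_{j} Y_{j} = V_{j}$. As $b_{n} \to \infty$, \eqref{abel} yields $\sum_{j=1}^{n} R_{j} V_{j} = o(b_{n})$ a.s.
Finally, $\{R_{j}V_{j}\}$ has the same law as $\{V_{j}\}$, because the $V_{j}$ are independent and symmetric and
$\{R_{j}\}$ is independent of them. ~$\Box$

\vskip 0.3cm

The last lemma removes the symmetry. It does not use \eqref{hyp}.

\begin{lemma}
Let $\{X, X_{n}; n \geq 1\}$ be i.i.d.\ $\BB$-valued random variables with $S_{n} - S_{n}' = o(b_{n})$ a.s. Then

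{\bf (i)}~~$\sum_{n} \PP(\|X\| > b_{n}) < \infty$;

{\bf (ii)}~~$S_{n} - \gamma_{n} = o(b_{n})$ a.s.
\end{lemma}

\noindent {\it Proof}~~(i) Since $b_{n-1} \leq b_{n}$, we have $X_{n} - X_{n}' = o(b_{n})$ a.s. So a.s.\ only finitely
many of the independent events $\{\|X_{n}\| > b_{n},\, \|X_{n}'\| \leq b_{n}/2\}$ occur, and their probabilities are
summable by the second Borel--Cantelli lemma. As $\PP(\|X'\| \leq b_{n}/2) \to 1$, this proves (i).

(ii) By Fubini's theorem, we can fix a realization $\{s_{n}\}$ of $\{S_{n}'\}$ such that $S_{n} - s_{n} = o(b_{n})$ a.s.
It remains to show that the nonrandom vectors $s_{n} - \gamma_{n}$ are $o(b_{n})$. By the Hahn--Banach theorem, choose
linear functionals $f_{n}$ with $\|f_{n}\| \leq 1$ and $f_{n}(s_{n} - \gamma_{n}) = \|s_{n} - \gamma_{n}\|$. Put
\[
\xi_{n,j} = \frac{f_{n}(X_{j})}{b_{n}}\, I\{\|X_{j}\| \leq b_{n}\} \in [-1,1], \qquad W_{n} = \sum_{j=1}^{n} \xi_{n,j}.
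\]
By (i), the Borel--Cantelli lemma, and $b_{n} \uparrow \infty$, a.s.\ for all large $n$ we have
$\max_{j \leq n} \|X_{j}\| \leq b_{n}$ and thus $W_{n} = f_{n}(S_{n})/b_{n}$. Consequently
\begin{equation}\label{W}
W_{n} - f_{n}(s_{n})/b_{n} \to 0 ~~\mbox{a.s.},
\end{equation}
and so $|\EE e^{iW_{n}}| \to 1$ by bounded convergence. On the other hand, $\cos t \leq 1 - t^{2}/3$ for $|t| \leq 2$,
whence
\[
\left|\EE e^{i\xi_{n,1}}\right|^{2} = \EE \cos(\xi_{n,1} - \xi_{n,2})
\leq 1 - \tfrac{2}{3} \Var \xi_{n,1} \leq \exp\left(-\tfrac{2}{3} \Var \xi_{n,1}\right).
\]
Taking $n$th powers gives $|\EE e^{iW_{n}}|^{2} \leq \exp(-\frac{2}{3} \Var W_{n})$, so $\Var W_{n} \to 0$. Since
$\EE W_{n} = f_{n}(\gamma_{n})/b_{n}$, Chebyshev's inequality shows that $W_{n} - f_{n}(\gamma_{n})/b_{n} \to 0$ in
probability. Subtracting \eqref{W}, we obtain
$\|s_{n} - \gamma_{n}\|/b_{n} = f_{n}(s_{n} - \gamma_{n})/b_{n} \to 0$. ~$\Box$

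\vskip 0.3cm

Both halves of the theorem follow from these lemmas.

\vskip 0.3cm

\noindent {\it Proof of Theorem 1.1}~~Consider the condition
\begin{equation}\label{lambda}
\sum_{n=1}^{\infty} \PP\left(\|X - X'\| > \lambda b_{n}\right) < \infty \quad \mbox{for some}~ \lambda > 0.
\end{equation}
If it holds, Lemma 2.2 with $V_{j} = (X_{j} - X_{j}')/\lambda$ gives $S_{n} - S_{n}' = o(b_{n})$ a.s. Thus
\eqref{lambda} implies both conclusions of Lemma 2.3.

If $\sum_{n} \PP(\|X\| > b_{n}) < \infty$, then \eqref{lambda} holds with $\lambda = 2$, and Lemma 2.3 (ii) proves
\eqref{conv}.

We prove \eqref{div} by contraposition. Suppose that $S_{n} - \gamma_{n} = O(b_{n})$ with positive probability. By
independence, with positive probability this holds together with $S_{n}' - \gamma_{n} = O(b_{n})$. On that event
$S_{n} - S_{n}' = O(b_{n})$, and hence $X_{n} - X_{n}' = O(b_{n})$. So there is a positive integer $\lambda$ with
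\[
\PP\left(\|X_{n} - X_{n}'\| \leq \lambda b_{n} ~\mbox{for all}~ n\right) > 0.
\]
The second Borel--Cantelli lemma gives \eqref{lambda}, and Lemma 2.3 (i) then shows that
$\sum_{n} \PP(\|X\| > b_{n})$ converges. ~$\Box$

\vskip 0.5cm

\noindent {\bf References}

\begin{enumerate}

\item Buldygin, V. V., Solntsev, S. A.: The contraction principle and the strong law of large numbers for
weighted sums. Theory Probab. Appl. {\bf 31}, 452--462 (1987).

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large
numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68},
257--262 (1946).

\item Kahane, J.-P.: Some Random Series of Functions. Heath, Lexington (1968).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag,
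Berlin (1991).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces.
arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A note on symmetrization procedures for the laws of large numbers.
Statist. Probab. Lett. {\bf 121}, 136--142 (2017 a).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A probability inequality for sums of independent Banach space valued
random variables. arXiv:1703.07868 (2017 b).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers.
arXiv:1703.08512 (2017 c).

\item Lo\`{e}ve, M.: Probability Theory I, 4th ed. Springer-Verlag, New York (1977).

\item Mao, T., Wang, B., Wang, R.: Sums of standard uniform random variables. J. Appl. Probab. {\bf 56},
918--936 (2019). arXiv:1811.11981.

\end{enumerate}

\end{document}
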